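# Generic Equivalence of $W^{1,1}$ and $L^\infty$ Local Minimizers in Three Classes of Smooth Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vinter showed in 2014 that a $W^{1,1}$ local minimizer can violate the Hamiltonian inclusion, a necessary condition for $L^\infty$ local minimality. This raises the question of how often the two kinds of local minimizer differ. We prove that, for generic $C^\infty$ control systems in three classes, they are the same for every endpoint cost and every endpoint constraint. The state dimension is at least two and there are no pathwise state constraints. The result holds for an open dense set of control-affine systems, either autonomous or time-varying, when the convex hull of the compact control set is a polytope. It also holds for a residual set of time-varying nonlinear systems with a compact semialgebraic control set. We do not assume convexity, normality, second order sufficient conditions or any switching structure. A polynomial example with convex velocity sets shows that the genericity restriction cannot be removed.

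**Keywords:** Optimal Control, Local Minimizers, Genericity, Singular Arcs.

## 1 Introduction

Whether a trajectory is locally optimal depends on the norm in which its competitors are required to be close to it. We study this dependence for the problem

$$(P)\quad\begin{cases}\text{Minimize } g(x(0),x(1)) \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{for a.e. } t\in[0,1],\\ (x(0),x(1))\in C.\end{cases}$$

Here $U\subset\mathbb R^m$ is compact and non-empty, and $f:\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is smooth, that is, $C^\infty$. The function $g:\mathbb R^{2n}\to\mathbb R$ and the set $C\subset\mathbb R^{2n}$ are arbitrary.

A *process* $(x,u)$ consists of a measurable $U$-valued control and a corresponding absolutely continuous trajectory. By Filippov's selection lemma, the trajectories are the solutions of $\dot x\in F(t,x):=f(t,x,U)$. A trajectory is *feasible* if its endpoint pair lies in $C$. A feasible trajectory $\bar x$ is

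(a): an *$L^\infty$ local minimizer* if it has least cost among the feasible trajectories in some $L^\infty$ ball about $\bar x$;

(b): a *$W^{1,1}$ local minimizer* if the same is true for the norm $|x(0)|+\int_0^1|\dot x|\,dt$.

Clearly (a) implies (b). Examples in which the converse fails go back to Vinter and Woodford [18]. The difference is large enough to be detected by a first order necessary condition.

**Theorem 1.1** *(Clarke [11], Vinter [17])* Consider problems in which $F$ is a closed valued, measurable, integrably bounded and integrably Lipschitz multifunction, $g$ is locally Lipschitz and $C$ is closed. Put $H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$. Every $L^\infty$ local minimizer has non-trivial multipliers satisfying the transversality condition and the Hamiltonian inclusion
$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),p(t))\quad\text{a.e.}$$
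There is such a problem with a $W^{1,1}$ local minimizer that has no multipliers of this kind.

The counter-example in [17] has non-convex velocity sets and non-differentiable data. It suggests two questions.

- Do the two kinds of minimizer agree when the data are smooth and the velocity sets are convex?
- If not, is disagreement a robust feature of a control system, or can a small change of the dynamics remove it for all $g$ and $C$ at once?

The two notions are known to agree in special circumstances. One is that $\dot{\bar x}(t)$ is a.e. an extreme point of $\operatorname{co}F(t,\bar x(t))$, so that weak convergence of velocities is strong [19]. Strict convexity of the energy has a similar effect in sub-Riemannian geometry [1]. Such arguments do not apply on singular arcs, where the velocity lies inside a flat face. Along these arcs, minimality has been studied through second order sufficient conditions for prescribed control structures (see, e.g., [3], [14]).

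We answer the first question negatively in Section 2. Our answer to the second rests on the following property, which involves neither $g$ nor $C$.

**Definition** A process $(\bar x,\bar u)$ has the *replacement property* (R) on an interval $I=[S,T]$ if, for each $\delta>0$, there is $\epsilon>0$ such that the following holds. For every process $(x,u)$ on $I$ with $\|x-\bar x\|_{L^\infty(I)}\le\epsilon$, there is a process $(y,v)$ on $I$ with
$$y(S)=x(S),\qquad y(T)=x(T),\qquad \|v-\bar u\|_{L^1(I)}\le\delta .$$

Fix $k\in\{n-1,n\}$ with $k\ge2$, and let $f$ depend on $x$ only through $x^\flat=(x_1,\dots,x_k)$. The choice $k=n$ is no restriction. The choice $k=n-1$ covers problems with a generic integral cost, accumulated in $x_n$. We consider three classes of systems, each with the Whitney $C^\infty$ topology.

(C1): $f=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x)$, and $K:=\operatorname{co}U$ is a polytope.

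(C2): As in (C1), with $f_0,\dots,f_m$ independent of $t$.

(C3): $f(t,x,u)$ is any smooth function of $(t,x^\flat,u)$, and $U$ is semialgebraic.

Classes (C1) and (C2) include systems with box constraints and systems that switch among finitely many vector fields.

**Theorem 1.2** *(Generic Equivalence)* In each of (C1) and (C2) there is an open dense set of systems, depending on $U$ only through $K$, and in (C3) there is a residual set of systems, for which:

(i): every process has property (R) on $[0,1]$;

(ii): for every $g$ and every $C$, each $W^{1,1}$ local minimizer for $(P)$ is an $L^\infty$ local minimizer.

Assertion (ii) follows from (i). Indeed, the replacement $y$ of a feasible trajectory $x$ is feasible and has the same cost. Gronwall's inequality gives $\|y-\bar x\|_{W^{1,1}}=O(\epsilon+\delta)$.

Section 4 derives (R) from pointwise non-degeneracy conditions, and Section 5 shows that generically all processes satisfy them.

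Several ingredients have antecedents. Transversality methods for singular extremals were developed by Bonnard and Kupka [7] and by Chitour, Jean and Trélat [9], who obtained corank and non-degeneracy properties for open control sets. For bounded controls they have been used to study switching times [4], [5]. Our control variations are the classical ones behind the Goh and generalized Legendre–Clebsch conditions [2]. Comparing two topologies through the optimality conditions of auxiliary minimizers is an idea of Brezis and Nirenberg [8].

**Notation:** Covectors are row vectors, and $D$ denotes differentiation in $x$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. The Lebesgue measure of $E$ is $|E|$. The superscript $\flat$ selects the first $k$ rows of a vector or matrix. A function is *flat* at a point if it vanishes there with all its derivatives. We often use the fact that the derivative of a Lipschitz function of $t$ vanishes a.e. on the zero set of the function.

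## 2 An Example

Consider the problem

$$(E)\quad\begin{cases}\text{Minimize } x_4(1)-8\,\big(x_3(1)-x_1(1)x_2(1)\big)^2\text{ subject to}\\ \dot x_1=u,\quad \dot x_2=x_1,\quad \dot x_3=x_1^2,\quad \dot x_4=x_2^2,\quad u\in[-1,1],\\ x(0)=0 .\end{cases}$$

The data are polynomial, the velocity sets are segments and the right endpoint is free.

**Proposition 2.1** *The trajectory $\bar x\equiv0$ is*

(a): *a strict $W^{1,1}$ local minimizer for $(E)$;*

(b): *not an $L^\infty$ local minimizer for $(E)$.*

**Proof**

(a): Integration by parts gives $x_3(1)-x_1(1)x_2(1)=-\int_0^1ux_2\,dt$. By the Cauchy–Schwarz inequality and $|u|\le1$, the square of this number is at most $\|u\|_{L^1}x_4(1)$. The cost is therefore at least $(1-8\|u\|_{L^1})x_4(1)$, which is positive when $0<\|x\|_{W^{1,1}}<1/8$.

(b): Take $u=\cos\omega t$, with $\omega$ a positive multiple of $2\pi$. Then $x_1=\omega^{-1}\sin\omega t$ and $x_2=\omega^{-2}(1-\cos\omega t)$, so $x\to0$ uniformly as $\omega\to\infty$. The cost is $\frac32\omega^{-4}-2\omega^{-4}<0$. ∎

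## 3 Discussion

(i): Property (R) gives more than Theorem 1.2(ii). Call a feasible process a *Pontryagin local minimizer* if it is optimal among feasible processes with nearby initial state and $L^1$-nearby control (cf. [13]). Under (R), its trajectory is an $L^\infty$ local minimizer. For the systems of Theorem 1.2, every sufficient condition for Pontryagin minimality is thus sufficient for $L^\infty$ local minimality.

(ii): Property (R) is also necessary for that implication to hold for all $g$ and $C$. Suppose (R) fails. Then there are $\delta>0$ and trajectories converging uniformly to $\bar x$ whose endpoint pairs $c_i$ cannot be attained by controls within $\delta$ of $\bar u$. Let $\bar c$ be the endpoint pair of $\bar x$, and take $C=\{\bar c,c_1,c_2,\dots\}$ and $g(c)=-|c-\bar c|^2$. Then $(\bar x,\bar u)$ is a Pontryagin local minimizer, but $\bar x$ is not an $L^\infty$ local minimizer.

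(iii): The counter-example of [17] works because a $W^{1,1}$ local minimizer can cease to be one when $F$ is replaced by $\operatorname{co}F$, even with a free right endpoint. For the systems of Theorem 1.2, with $g$ continuous and the right endpoint free, this cannot happen. The minimizer is an $L^\infty$ local minimizer, and it remains one after convexification by the Relaxation Theorem [16, Section 2.7].

(iv): In the time-varying classes (C1) and (C3), failure of (R) has infinite codimension. That is, in a generic smooth family of systems with any given finite number of parameters, every member satisfies (i) and (ii) of Theorem 1.2. This is shown at the end of Section 5.

(v): Theorem 1.2 makes no assertion about merely Lipschitz dynamics or pathwise state constraints. We also leave open the generic behaviour of autonomous nonlinear systems, and of control-affine systems for which $\operatorname{co}U$ is not a polytope.

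## 4 Replacement Under a Non-Degeneracy Hypothesis

Fix a process $(\bar x,\bar u)$. An *adjoint arc* is a solution on $[0,1]$ of $-\dot p=p\,Df(t,\bar x,\bar u)$. A *costate on $I$* is a non-zero adjoint arc such that $\bar u(t)$ maximizes $p(t)\cdot f(t,\bar x(t),\cdot)$ over $U$ for a.e. $t\in I$. For class (C3) we use the following condition.

(D0): Whenever $p$ is a costate on an interval $I$, the maximizer $\bar u(t)$ is unique for a.e. $t\in I$.

Now let $f$ be control-affine and let $K=\operatorname{co}U$ be a polytope. For $v\in\mathbb R^m$ write $X_v=\sum v_if_i$. Let $Q(t)$ be the face of $K$ containing $\bar u(t)$ in its relative interior. Let $L(t)$ be the subspace parallel to $Q(t)$, and $d(t)$ its dimension. Vector fields are evaluated at $(t,\bar x(t))$ unless stated otherwise. For an adjoint arc $p$, put
$$Z(p)=\{t: p(t)\cdot X_v=0\text{ for all }v\in L(t)\}.$$
If $p$ is a costate on $I$, then almost every $t\in I$ lies in $Z(p)$.

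With an edge $Q=\{u_c+\nu v:|\nu|\le1\}$ of $K$ we associate
$$X=X_v,\qquad Y=\partial_tX+[f(\cdot,\cdot,u_c),X],$$
$$a=p\cdot\big(\partial_tY+[f(\cdot,\cdot,u_c),Y]\big),\qquad b=p\cdot[X,Y].$$
Along any trajectory with control $u_c+\nu(t)v$, and any of its adjoint arcs, the function $\phi=p\cdot X$ satisfies
$$\dot\phi=p\cdot Y,\qquad \ddot\phi=a+\nu b\quad\text{a.e.}\tag{1}$$

**Definition** The process is *non-degenerate* if every non-zero adjoint arc $p$ has the following properties.

(D1): For a.e. $t\in Z(p)$, we have $p\cdot X_{w-\bar u(t)}\ne0$ for each vertex $w$ of $K$ outside $Q(t)$.

(D2): If $\tilde p$ is an adjoint arc linearly independent of $p$, then $d(t)=0$ for a.e. $t\in Z(p)\cap Z(\tilde p)$.

(D3): For a.e. $t\in Z(p)$ with $d(t)\ge2$, we have $p\cdot[X_v,X_w]\neq0$ for some $v,w\in L(t)$.

(D4): For a.e. $t\in Z(p)$ with $d(t)=1$, the edge $Q(t)$ has $X\ne0$ and $b\ne0$.

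**Theorem 4.1** *(Replacement)* Let $n\ge2$. Assume either that (D0) holds, or that $f$ is control-affine, $K$ is a polytope and $(\bar x,\bar u)$ is non-degenerate. Then $(\bar x,\bar u)$ has property (R) on $[0,1]$.

**Remarks**

(a): No sign is prescribed for $b$, and $\bar u$ is only measurable.

(b): The proof localizes in time. Replacements on disjoint intervals can be concatenated, and a set of times of small measure contributes little to the $L^1$ distance.

Only trajectories near $\bar x$ matter, so we may cut off $f$ for large $|x|$. We begin with four lemmas.

**Lemma 4.2** *Suppose that, whenever $p$ is a costate on an interval $J$, almost every $t\in J$ lies in arbitrarily short intervals on which (R) holds. Then (R) holds on $[0,1]$.*

**Proof** We use the maximum principle in controllability form: if there is no costate on $I=[S,T]$, then for each $\delta>0$ the endpoint pairs of processes with $\|u-\bar u\|_{L^1(I)}\le\delta$ fill a neighbourhood of $(\bar x(S),\bar x(T))$. (Apply [10, Thm. 5.1.2] after adjoining $x(S)$ and $\int_S^t|u-\bar u|$ to the state.) In particular, (R) holds on such an interval.

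Apply the hypothesis to each of the countably many intervals with rational endpoints that carry a costate. It follows that almost every $t\in[0,1]$ lies in arbitrarily short intervals on which (R) holds.

Given $\delta$, Vitali's covering theorem provides disjoint such intervals $I_1,\dots,I_N$ whose complement $E$ satisfies $|E|\operatorname{diam}U\le\delta/2$. If a trajectory is sufficiently close to $\bar x$, we replace its process on each $I_j$, with tolerance $\delta/(2N)$, and leave it unchanged on $E$. ∎

**Lemma 4.3** *If a costate $p$ on $I$ has a unique maximizer for a.e. $t\in I$, then (R) holds on $I$.*

**Proof** Let $(x_i,u_i)$ be processes with $x_i\to\bar x$ uniformly. Integration by parts gives $\int_Ip\cdot(\dot{\bar x}-\dot x_i)\to0$. Hence the non-negative functions $p\cdot(f(t,\bar x,\bar u)-f(t,\bar x,u_i))$ tend to zero in $L^1$.

Along any subsequence on which they converge a.e., compactness of $U$ and uniqueness of the maximizer give $u_i\to\bar u$ a.e. So $u_i\to\bar u$ in $L^1$, and each process serves as its own replacement. ∎

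These two lemmas prove the theorem under (D0). For the rest of the section we assume the second alternative. A *relaxed control* is a measurable $K$-valued function. For control-affine systems with bounded controls and a common initial state, uniform closeness of the primitives of two controls implies uniform closeness of their trajectories.

**Lemma 4.4** *For each $\delta>0$ there is $\eta>0$ with the following property. Let $u_\theta$ be an $L^1$-continuous family of relaxed controls on $I$, indexed by a compact box, with $\|u_\theta-\bar u\|_{L^1}\le\eta$. Then there are $L^1$-continuous families of $U$-valued controls $\tilde u_\theta$ with $\|\tilde u_\theta-\bar u\|_{L^1}\le\delta$ for which $\sup_{t,\theta}|\int_S^t(\tilde u_\theta-u_\theta)|$ is arbitrarily small.*

**Proof** The vertices $w_j$ of $K$ belong to $U$. Fix $\gamma\in(0,1)$ with $2\gamma\operatorname{diam}K\le\delta$. Since $K$ is a polytope, $\bar u(t)+\gamma(K-\bar u(t))$ is a neighbourhood of $\bar u(t)$ in $K$. If $\eta$ is small, any relaxed control $u$ within $\eta$ of $\bar u$ lies in this neighbourhood outside a set of measure $\gamma$. Hence there are measurable weights $\alpha_j\ge0$ with
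$$u=\bar u+\sum_j\alpha_j(w_j-\bar u),\qquad \sum_j\alpha_j\le1,\qquad \int_I\sum_j\alpha_j\le2\gamma .$$
Choose such weights on a fine finite net of parameters and interpolate by a partition of unity. After an arbitrarily small $L^1$ change in $u_\theta$, the weights then depend continuously on $\theta$.

Divide $I$ into $N$ equal cells. On each cell $I'$, use the controls $w_1,w_2,\dots$ in turn for the durations $\int_{I'}\alpha_j$, and use $\bar u$ on the remainder. This defines a continuous family $\tilde u_\theta$ within $\delta$ of $\bar u$. Moreover,
$$\Big|\int_{I'}(\tilde u_\theta-u_\theta)\Big|\le\int_{I'}|\bar u-\bar u_{I'}|,$$
where $\bar u_{I'}$ is the mean of $\bar u$ on $I'$. The sum of the right sides tends to zero as $N\to\infty$. Part of a cell contributes $O(1/N)$. ∎

Next, let $p$ be a costate on $I=[S,T]$, and suppose $d(t)\ge1$ on a subset of $I$ of positive measure. Put $\Delta(\xi,u)=x(T)-\bar x(T)$, where $x$ has control $u$ and $x(S)=\xi$.

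Let $V$ be the linear space of bounded measurable $v$ such that $\bar u\pm rv$ are relaxed controls for some $r>0$. Let $\Lambda v$ be the derivative of $\Delta$ at $(\bar x(S),\bar u)$ in the direction $v$. Every adjoint arc $q$ satisfies
$$q(T)\cdot\Lambda v=\int_Iq\cdot X_{v(t)}\,dt .$$
Elements of $V$ take values in $L(t)$. Conversely, $V$ contains every bounded measurable selection of $L(t)$ supported where $\bar u(t)$ stays a fixed distance from the relative boundary of $Q(t)$. Thus $q(T)$ annihilates $\Lambda V$ exactly when almost all of $I$ lies in $Z(q)$. By (D2),
$$\Lambda V=p(T)^\perp,\quad\text{and every costate on } I \text{ is a multiple of } p.\tag{2}$$

Choose $v^1,\dots,v^{n-1}\in V$ such that the vectors $e_i=\Lambda v^i$ form a basis of $p(T)^\perp$. Choose $e_n$ with $p(T)\cdot e_n=1$. Write
$$\Delta=\sum_{i<n}W_ie_i+s\,e_n,\qquad\text{so that}\qquad s=p(T)\cdot\Delta .$$
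Abbreviate $\theta\mathbf v=\sum\theta_iv^i$, and fix $r>0$ such that $\bar u+\theta\mathbf v$ is relaxed for $|\theta|\le r$.

For uniformly bounded controls, the $\theta$-derivative of $\Delta(\xi,u+\theta\mathbf v)$ is continuous in $(\xi,u,\theta)$, with the $L^1$ norm on $u$. At $(\bar x(S),\bar u,0)$ we have $\partial_\theta W=\mathrm{Id}$ and $\partial_\theta s=0$. The implicit function theorem gives a continuous map $\Theta(\xi,u,\omega)$, defined near $(\bar x(S),\bar u,0)$, with
$$W(\xi,u+\Theta\mathbf v)=\omega,\qquad|\Theta|\le2\,|W(\xi,u)-\omega| .\tag{3}$$

We say that $s$ *can be raised* if there are controls $u_i\to\bar u$ in $L^1$ and a constant $c>0$ such that $\bar u+2(u_i-\bar u)$ is relaxed and
$$s(\bar x(S),u_i)\ge c\,|\Delta(\bar x(S),u_i)|>0 .$$
We say that $s$ *can be lowered* if the same holds for $-s$.

**Lemma 4.5** *In this setting:*

(a): *For each $\delta>0$ there is $\eta>0$ such that the following holds. Suppose $|\xi-\bar x(S)|\le\eta$, and $u^\pm$ are relaxed controls with*
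$$\|u^\pm-\bar u\|_{L^1}\le\eta,\qquad W(\xi,u^\pm)=\omega,\qquad \pm\big(s(\xi,u^\pm)-\sigma\big)>0 .\tag{4}$$
*Then $(W,s)(\xi,u)=(\omega,\sigma)$ for some $U$-valued $u$ with $\|u-\bar u\|_{L^1}\le\delta$.*

(b): *If $s$ can be raised, then for each $\eta>0$ a control $u^+$ as in (4) exists for all $(\xi,\omega,\sigma)$ sufficiently near $(\bar x(S),0,0)$. If $s$ can be lowered, the same is true of $u^-$.*

*In particular, (R) holds on $I$ if $s$ can be both raised and lowered.*

**Proof**

(a): Put $u_\lambda=\bar u+|\lambda|(u^\pm-\bar u)$ for $0\le\pm\lambda\le1$. Then $\|u_\lambda-u^\pm\|_{L^1}\le(1-|\lambda|)\eta$. Since $W$ is Lipschitz in $u$, (3) gives, for small $\eta$,
$$|\Theta(\xi,u_\lambda,\omega)|\le\tfrac r2(1-|\lambda|).$$
By convexity, $u_\lambda+\theta\mathbf v$ is relaxed whenever $|\theta|\le r(1-|\lambda|)$.

Take $\lambda_0<1$ close to $1$, and then a small cube $B$ centred at $\omega$. The controls
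$$u_\lambda+\Theta(\xi,u_\lambda,\omega')\mathbf v,\qquad(\omega',\lambda)\in B\times[-\lambda_0,\lambda_0],$$
are relaxed and lie within $O(\eta)$ of $\bar u$. They satisfy $W=\omega'$, and $\pm(s-\sigma)>0$ at $\lambda=\pm\lambda_0$.

Each component of $(W-\omega,s-\sigma)$ therefore has strictly opposite signs on the corresponding pair of opposite faces of the box. These signs persist when the family is replaced by a $U$-valued family from Lemma 4.4. The Poincaré–Miranda theorem gives a zero.

(b): Put $\Delta_i=\Delta(\bar x(S),u_i)$. By (3), $\Theta(\bar x(S),u_i,0)=O(|\Delta_i|)$. This correction changes $s$ by $o(|\Delta_i|)$, because $\partial_\theta s\to0$. So $s$ remains positive for large $i$. Also, $u_i+\theta\mathbf v$ is relaxed for $|\theta|\le r/2$.

Fix a large $i$ and take $u^+=u_i+\Theta(\xi,u_i,\omega)\mathbf v$. The assertion follows by continuity. The argument for $u^-$ is the same. ∎

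**Proof of Theorem 4.1** We verify the hypothesis of Lemma 4.2. Let $p$ be a costate on $J$, and let $M(t)$ be the face of $K$ on which $p(t)\cdot f(t,\bar x(t),\cdot)$ is maximal. By (D1), $M(t)=Q(t)$ a.e.

Fix a face $Q$. It suffices to treat almost every point $t_0$ of
$$E=\{t\in\operatorname{int}J: M(t)=Q(t)=Q\}.$$
By continuity, $M(t)\subset Q$ for $t$ near $t_0$. Below, $I=[S,T]$ is any sufficiently short interval with $t_0$ in its interior.

*Case 1: $Q$ is a vertex.* Lemma 4.3 applies on $I$.

*Case 2: $\dim Q\ge2$.* Let $E_\rho$ be the part of $E$ where $\bar u(t)$ has distance at least $\rho$ from the relative boundary of $Q$. We may assume that $t_0$ is a density point of $E_\rho$ for some $\rho>0$. By (D3), we may also assume that $\Gamma:=p\cdot[X_v,X_w]\ne0$ at $t_0$, for some $v,w$ parallel to $Q$ with $|v|+|w|\le\rho/2$.

Let $\gamma:[0,2\pi]\to\mathbb R^2$ traverse a unit circle at unit speed, starting and ending at the origin. Extend $\gamma$ by zero. Put
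$$y(t)=\epsilon\,\gamma\big(|E_\rho\cap[t_0,t]|/\epsilon\big),\qquad u=\bar u+\dot y_1v+\dot y_2w,$$
with $y=0$ before $t_0$. Then $\bar u+2(u-\bar u)$ is relaxed. The function $y$ is supported in an interval $[t_0,t_\epsilon]$ of length $O(\epsilon)$.

Let $x$ be the corresponding trajectory from $\bar x(S)$, and put $z=x-\bar x$. On $[t_0,t_\epsilon]$ we have $z=y_1X_v+y_2X_w+O(\epsilon^2)$. Hence $\Delta=O(\epsilon^2)$. Since $\dot y=0$ a.e. off $E_\rho$, and $p\cdot X_v=p\cdot X_w=0$ on $E_\rho$,
$$\frac d{dt}(p\cdot z)=\dot y_1\,p\cdot DX_v\,z+\dot y_2\,p\cdot DX_w\,z+O(|z|^2).$$
Freezing the Lipschitz coefficients at $t_0$ and integrating gives $s=\pm\pi\Gamma\epsilon^2+O(\epsilon^3)$. The sign depends on the orientation of $\gamma$. So $s$ can be both raised and lowered, and (R) holds on $I$.

*Case 3: $Q$ is an edge.* Near $t_0$ write $\bar u=u_c+\bar\nu v$. Since $\phi=0$ on $E$, (1) gives $\dot\phi=0$ and $a+\bar\nu b=0$ a.e. on $E$. We may assume that $t_0$ is a density point of $E$ at which these relations and (D4) hold. As $|\bar\nu(t_0)|<1$, we have $|a|<|b|$ near $t_0$. Also, $\bar\nu=\operatorname{sgn}\phi$ a.e. where $\phi\ne0$.

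*Step 1: $\phi$ vanishes near $t_0$.* If $b>0$, then (1) shows that $|\phi|$ is strictly convex wherever it is non-zero. So $\phi$ vanishes between any two of its zeros. There are zeros on both sides of $t_0$.

If $b<0$, put $\mathcal E=\frac12\dot\phi^2-b|\phi|-a\phi$. Then $\mathcal E\ge c|\phi|$ for some $c>0$, and $\dot{\mathcal E}=-\dot b|\phi|-\dot a\phi$ a.e. Since $\mathcal E(t_0)=0$, Gronwall's inequality gives $\phi\equiv0$ near $t_0$.

In either case $\bar\nu=-a/b$ near $t_0$. Thus $(\bar x,p)$ solves a smooth differential equation there. After modification on a null set, $\bar\nu$ is smooth and $|\bar\nu|<1$.

*Step 2: variations.* Since $X\neq0$, a smooth $t$-dependent change of state coordinates near $(t_0,\bar x(t_0))$ makes $X=\partial/\partial x_1$. Such a change preserves (R), non-degeneracy and $b$. In the new coordinates, $b=-p\cdot\partial_{x_1}^2f(t,\bar x,\bar u)$.

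Take a non-zero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\psi'$ uniformly small. Put $u=\bar u+\psi'((t-t_0)/\epsilon)\,v$. On $[t_0,t_0+\epsilon]$, the difference $z=x-\bar x$ satisfies $z=\epsilon\psi X+O(\epsilon^2)$, and therefore
$$\dot z=\psi'X+\epsilon\psi\,Df(t_0,\bar x(t_0),\bar u(t_0))X+O(\epsilon^2).$$
Because $\int\psi=0$, this gives $\Delta=O(\epsilon^3)$. As $p\cdot X=0$,
$$\frac d{dt}(p\cdot z)=\tfrac12\,p\cdot D^2f(z,z)+O(|z|^3),$$
whence
$$s=-\tfrac12b(t_0)\,\epsilon^3\int\psi^2+O(\epsilon^4).$$
So $s$ can be raised if $b<0$, and lowered if $b>0$.

Suppose $b<0$. If $K$ has a vertex $w\notin Q$, then $p\cdot X_{w-\bar u}<0$ on $I$, and the controls $\bar u+\epsilon(w-\bar u)$ lower $s$. Lemma 4.5 then gives (R). If $K=Q$, then $-p$ is also a costate near $t_0$, and replacing $p$ by $-p$ reverses the sign of $b$. We may therefore assume that $b>0$, so that $s$ can be lowered.

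*Step 3: strict maximality.* Any relaxed control can be written as
$$u=\bar u+\beta v+\sum_j\alpha_j(w_j-\bar u),$$
where $w_j$ are the vertices outside $Q$, $\alpha_j\ge0$ and $\alpha:=\sum\alpha_j\le1$. Write $x-\bar x=z=(z_1,\tilde z)$.

Recall that $b>0$ and $p\cdot X_{w_j-\bar u}<0$ near $t_0$. By Taylor's formula there are positive constants $\rho,c,c_1$, independent of the short interval $I$, such that, while $|z|\le\rho$,
$$\frac d{dt}(p\cdot z)\le-c(z_1^2+\alpha)+c_1|\tilde z|^2,\qquad|\dot{\tilde z}|\le c_1(|z_1|+|\tilde z|+\alpha).$$
If $z(S)=0$, the second inequality gives $\max|\tilde z|^2\le c_2|I|\int_I(z_1^2+\alpha)$, with $c_2$ also independent of $I$. Hence, for short $I$,
$$s\le-\frac c2\int_I(z_1^2+\alpha)\,dt .$$
Consequently, for relaxed controls,
$$x(S)=\bar x(S),\quad\|x-\bar x\|_{L^\infty(I)}\le\rho,\quad s\ge0\quad\Longrightarrow\quad(x,u)=(\bar x,\bar u).\tag{5}$$

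*Step 4: replacement.* Let $(x_i,u_i)$ be processes on $I$ with $x_i\to\bar x$ uniformly. Put $\xi_i=x_i(S)$ and $(\omega_i,\sigma_i)=(W,s)(\xi_i,u_i)$. Maximize $s$ over relaxed controls subject to
$$x(S)=\xi_i,\qquad W=\omega_i,\qquad\|x-\bar x\|_{L^\infty(I)}\le\rho .$$
For large $i$, a maximizer $(x_i^+,u_i^+)$ exists by weak compactness. We take it to be $(x_i,u_i)$ whenever that process is a maximizer. The maximum is at least $\sigma_i$, and $\sigma_i\to0$. So (5) shows that $x_i^+\to\bar x$ uniformly and $u_i^+\to\bar u$ weakly. We claim that $u_i^+\to\bar u$ in $L^1$.

For large $i$ the last constraint is inactive. The maximum principle gives costates $p_i$ for $(x_i^+,u_i^+)$ with $|p_i(T)|=|p(T)|$ and $p_i(T)\cdot e_n\ge0$. The adjoint equation and the maximum condition are affine in the control, so they pass to the limit. By (2), every cluster point of $p_i$ is $\pm p$, and the sign condition excludes $-p$. Thus $p_i\to p$ uniformly.

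It follows that, for large $i$, $u_i^+=u_c+\nu_iv$ takes values in $Q$. The corresponding functions $a_i,b_i$ converge uniformly to $a,b$, so $|a_i|<b_i$ on $I$. As in Step 1, the zero set of $\phi_i$ is an interval, possibly empty or a point. On it $\nu_i=-a_i/b_i$ a.e., and $-a_i/b_i\to\bar\nu$ uniformly.

The rest of $I$ consists of at most two intervals, on each of which $\nu_i$ is constantly $1$ or $-1$. Their lengths tend to zero, because $\max_I|\bar\nu|<1$ and the primitives of $\nu_i-\bar\nu$ tend to zero uniformly. This proves the claim.

Fix $\delta>0$ and let $i$ be large. If $u_i=u_i^+$, the process is its own replacement. Otherwise $s(\xi_i,u_i^+)>\sigma_i$. Since $s$ can be lowered, Lemma 4.5(b) supplies $u_i^-$, and Lemma 4.5(a) supplies the replacement. Hence (R) holds on $I$. ∎

## 5 Genericity of the Non-Degeneracy Hypothesis

Theorem 1.2 follows from Theorem 4.1 and the next result.

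**Theorem 5.1** *(Generic Non-Degeneracy)* In each of (C1) and (C2) there is an open dense set of systems for which every process with a $K$-valued control is non-degenerate. In (C3) there is a residual set of systems for which every process satisfies (D0).

We use two standard tools. First, projections and closures of semialgebraic sets are semialgebraic and have no greater dimension [6]. Second, let $\mathcal J$ be the space of jets of a fixed order, at a point, of smooth maps $\mathbb R^l\to\mathbb R^{l'}$. The transversality theorems [12, Chap. II, §4], applied to the strata of a semialgebraic set, give the following.

- If $\mathcal B\subset\mathcal J$ is closed, semialgebraic and of codimension greater than $l$, then the maps whose jet is nowhere in $\mathcal B$ form an open dense set.
- If $\mathcal B\subset\mathcal J\times\mathcal J$ is semialgebraic and of codimension greater than $2l$, then for a residual set of maps no pair of jets at distinct points lies in $\mathcal B$.

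Our conditions concern measurable controls on sets of positive measure. The next lemma converts them into conditions on jets. It is related in spirit to Sussmann's use of stratifications for analytic systems [15].

**Lemma 5.2** *Let $\Phi,\Psi$ be smooth maps on an open set $\Omega\subset\mathbb R^l\times\mathbb R^d$. Let $y$ be a Lipschitz arc with $y_1(t)=t$, and let $u$ be measurable. Suppose that*
$$(y,u)\in\Omega,\qquad\dot y=\Phi(y,u),\qquad\Psi(y,u)=0$$
*on a set $E$ with $|E|>0$. Then, for some $t_0\in E$, there is a smooth local solution $(y^*,u^*)$ of $\dot y=\Phi(y,u)$, equal to $(y,u)$ at $t_0$, such that $\Psi(y^*,u^*)$ is flat at $t_0$.*

**Proof** Put $z=(y,u)$. Choose an embedded submanifold $\Sigma\subset\Omega$ of least dimension among those containing $z(t)$ for all $t$ in some subset of $E$ of positive measure. Replace $E$ by that subset. Then:

$(*)$ If a smooth function on $\Sigma$ vanishes at $z(t)$ for a.e. $t\in E$, it is flat at $z(t)$ for a.e. $t\in E$.

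Indeed, its differential must vanish at almost all these points, since otherwise the regular part of its zero set would contradict minimality. The same reasoning applies in turn to its partial derivatives in local charts. Property $(*)$ persists when $E$ is reduced further.

Let $\pi:\Sigma\to\mathbb R^l$ be the projection onto $y$. Reducing $E$, we may assume that $d\pi$ has the same rank at all points of $z(E)$. We may also assume that $z(E)$ lies in a coordinate box $(\sigma,w)$ on $\Sigma$, where $\sigma$ consists of as many components of $y$ as this rank. For each component $h$ of $\pi$, the derivative $\partial_wh$ then vanishes on $z(E)$. By $(*)$ it is flat at almost all these points. We claim that
$$\frac d{dt}h=\partial_\sigma h\,\dot\sigma\quad\text{a.e. on }E,\tag{6}$$
where the time derivatives are those of components of $y$.

Suppose not. The theorems of Lusin and Egorov give a compact $E'\subset E$ of positive measure on which $z$ is continuous, $\partial_wh$ is flat, the difference quotients of $y$ converge uniformly, and the two sides of (6) differ by at least some $c>0$.

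Let $t,t'\in E'$ satisfy $|z(t')-z(t)|\le\rho$, so that $|t'-t|\le\rho$. Varying first $w$ and then $\sigma$, we obtain, for any fixed integer $j$,
$$h(z(t'))-h(z(t))=\big(\partial_\sigma h(z(t))+O(\rho)\big)\big(\sigma(t')-\sigma(t)\big)+O(\rho^j).$$
For small $\rho$ this forces $|t'-t|=O(\rho^j)$. Now cover $z(E')$ by $O(\rho^{-l-d})$ sets of diameter $\rho$, and take $j>l+d$. Letting $\rho\to0$ gives $|E'|=0$, a contradiction. So (6) holds.

Define a vector field $\mathcal V$ on the box by setting $\dot w=0$ and taking $\dot\sigma$ to be the corresponding components of $\Phi$. By (6) and $(*)$, both $d\pi(\mathcal V)-\Phi$ and $\Psi$ are flat on $\Sigma$ at some $z(t_0)$, $t_0\in E$.

Let $(\tilde y,u^*)$ be the integral curve of $\mathcal V$ through $z(t_0)$ at time $t_0$. It satisfies $\dot y=\Phi$ and $\Psi=0$ to infinite order at $t_0$. The exact solution $y^*$ with input $u^*$ has the same Taylor series as $\tilde y$. ∎

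**Proof of Theorem 5.1**

We first treat (C1) and (C2). Let $\zeta$ be the variable on which the fields $f_i$ depend, and let $\hat f$, $\hat X_v$ be the induced vector fields in $\zeta$-space:

- in (C1), $\zeta=(t,x^\flat)$, $\hat f=(1,f^\flat)$ and $\hat X_v=(0,X_v^\flat)$;
- in (C2), $\zeta=x^\flat$, $\hat f=f^\flat$ and $\hat X_v=X_v^\flat$.

Suppose one of (D1)–(D4) fails on a set $E$ of positive measure. We may assume that $Q(t)$ is a fixed face $Q$ on $E$, of dimension $d$. Let $v_1,\dots,v_d$ be a basis, chosen once and for all, of the parallel subspace. We may also assume that $\hat f$ is either nowhere zero or identically zero along the process on $E$. Steps 1 and 2 treat the first alternative.

*Step 1: overdetermined systems.* Consider the state and adjoint equations for $x^\flat$ and $p$, with the control ranging over the affine hull of $Q$. There are $d$ scalar inputs. Impose the open conditions $p\ne0$ and $\hat f\ne0$, and one of the following sets of constraints.

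(T1): $p\cdot X_{v_i}=0$ for $i\le d+1$. Here $v_{d+1}$ is the difference of a vertex outside $Q$ and a vertex of $Q$.

(T2): $d\geq1$, and $p\cdot X_{v_i}=\tilde p\cdot X_{v_i}=0$ for $i\le d$. Here $\tilde p$ is a second adjoint variable, independent of $p$.

(T3): $d\ge2$, $p\cdot X_{v_i}=0$ for $i\le d$, and $p\cdot[X_{v_1},X_{v_2}]=0$. Here $\hat X_{v_1}$ and $\hat f$ are independent.

(T4): $d=1$, $p\cdot X=0$ and $p\cdot[X,Y]=0$. Here $\hat X$ and $\hat f$ are independent.

We need one further system. It has a constant control $u_*$, which is a vertex of $Q$, and a single scalar input $\kappa$.

(T5): $\dot x^\flat=f^\flat(t,x,u_*)$, with $\hat f\ne0$ and the $k$ constraints $X_{v_1}^\flat-\kappa f^\flat(t,x,u_*)=0$.

Allowing for all faces, vertices and orderings of the basis, there are finitely many such systems. Each has more constraints than inputs. For (T5) this uses $k\ge2$.

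We claim that one of them has a smooth solution satisfying its constraints to infinite order at some time. If (D1) or (D2) fails, Lemma 5.2 gives this for (T1) or (T2). If (D3) or (D4) fails, the lemma gives it for (T3) or (T4), unless all the $\hat X_{v_i}$ are multiples of $\hat f$ a.e. on $E$.

In that remaining case we use (T5). For (C1) we have $X_{v_i}^\flat=0$, so (T5) holds a.e. on $E$ with $\kappa=0$, and the lemma applies. For (C2), after reducing $E$, some vertex $u_*$ of $Q$ has $f^\flat(\bar x,u_*)\ne0$ on $E$. There we have
$$\dot{\bar x}^\flat=\beta f^\flat(\bar x,u_*),\qquad X_{v_1}^\flat=\kappa f^\flat(\bar x,u_*),\qquad\beta\ne0 .$$
Apply Lemma 5.2 with inputs $(\beta,\kappa)$, and reparametrize time in the resulting smooth solution to make $\beta\equiv1$. This proves the claim.

*Step 2: codimension.* Fix one of these systems, with $d'$ inputs and $c'>d'$ constraints, and fix an integer $N$. Translate time so that the instant considered is $0$. The Taylor coefficients of orders $0,\dots,N-1$ of the constraints along a solution are polynomials in:

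- the $(N+1)$-jet of $(f_0,\dots,f_m)$ at the initial point;
- the initial covectors, which have at most $2n$ components;
- the $d'N$ Taylor coefficients of the inputs of orders less than $N$.

We show that this polynomial map into $\mathbb R^{c'N}$ is a submersion wherever the open conditions hold.

Represent the jets by smooth fields and smooth inputs, and let $\zeta(t)$, $u(t)$ be the resulting curve and control. Since $\dot\zeta(0)\neq0$, there is a smooth local function $\tau$ with $\tau(\zeta(t))=t$. Choose linear forms $\lambda_i$ with $\lambda_i(v_l)=\delta_{il}$, and put
$$\chi_i(\zeta,u)=\lambda_i\big(u-u(\tau(\zeta))\big).$$
This function is affine in $u$ and vanishes along $(\zeta(t),u(t))$.

Perturb $f$ in the direction $\tau^j\chi_i\,q$, where $q\in\mathbb R^n$. The trajectory is unchanged and the adjoint variables change by $O(t^{j+1})$. Along the trajectory, $X_{v_l}$ changes by $\delta_{il}t^jq$. The first variation of $p\cdot X_{v_l}$ is therefore
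$$\delta_{il}\,t^j\,p(0)\cdot q+O(t^{j+1}),$$
and likewise for $\tilde p$. The variation of the constraint in (T5), for $i=1$, is $t^jq^\flat$. These variations are triangular in $j$. They establish surjectivity for (T1), (T2) and (T5), and for the first $d$ constraints of (T3) and (T4).

For the last constraint of (T3) or (T4), choose a smooth function $\mu$ that vanishes on the curve $\zeta(\cdot)$ and has $d\mu\cdot\hat X_{v_1}\ne0$. The independence condition makes this possible. Perturb $f$ in the direction $\tau^j\mu\chi_2\,q$ for (T3), and $\tau^j\mu^2q$ for (T4). The trajectory, the adjoint variable and the first $d$ constraints are unchanged. The variation of the last constraint is, respectively,
$$t^j\,(d\mu\cdot\hat X_{v_1})\,p\cdot q\qquad\text{or}\qquad-2t^j\,(d\mu\cdot\hat X)^2\,p\cdot q .$$
Taking $p(0)\cdot q\ne0$ completes the proof of surjectivity.

The zero set of the map, within the open conditions, thus has codimension $c'N$. The closure of its projection to the jet space has codimension at least
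$$c'N-d'N-2n\ge N-2n .\tag{7}$$
For large $N$, an open dense set of systems avoids all these finitely many sets. By Step 1, this settles (C1), and also (C2) where $\hat f\neq0$.

*Step 3: rest points in (C2).* Suppose now that $f^\flat(\bar x,\bar u)=0$ on $E$. Put $A=Df(\bar x,\bar u)$, and let $G$ be the matrix with columns $X_{v_1},\dots,X_{v_d}$. We may assume that $r=\operatorname{rank}G^\flat$ is constant on $E$. Define
$$\mathcal W=\begin{cases}\{q: qA^iG=0\text{ for all }i\ge0\}&\text{if } r=d,\\ \{q: qG=qAG=0\}&\text{if } r<d.\end{cases}$$

Since $\dot{\bar x}^\flat=0$ a.e. on $E$, differentiation of $pG=0$ gives $pAG=0$ a.e. on $E$. If $r=d$, the equation $f^\flat(\bar x,\bar u)=0$ locally expresses $\bar u$, and hence $A$, as a smooth function of $\bar x^\flat$ on $E$. We may then differentiate repeatedly. In both cases $p(t)\in\mathcal W$ a.e. on $E$. The same holds for $\tilde p(t)$ if (D2) fails.

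For a fixed $u\in Q$, the quantities
$$f(x,u),\quad G,\quad X_{v_{d+1}},\quad A,\quad DX_{v_i},\quad D^2f(x,u)$$
are independent linear coordinates on the space of 2-jets, apart from the $x_n$-derivatives, which vanish when $k=n-1$. The equation $f^\flat(x,u)=0$ imposes $k$ conditions, and $u$ has $d$ parameters.

It therefore suffices to show that degeneracy imposes codimension at least $d+1$ on the coordinates other than $f(x,u)$. The degenerate jets then lie in a closed semialgebraic set of codimension at least $k+1$, which an open dense set of systems avoids.

If $d\ge1$ and $r=0$, the codimension is at least $kd\ge d+1$. For $r\ge1$ we claim that, in the space of pairs $(A,G)$,
$$\operatorname{codim}\{\dim\mathcal W=1\}\ge d,\qquad\operatorname{codim}\{\dim\mathcal W\ge2\}\ge d+1 .\tag{8}$$

Suppose $r=d$. Then $\mathcal W$ is invariant under $q\mapsto qA$. Subspaces of dimension $j$ depend on $j(n-j)$ parameters, and invariance of a given one imposes $j(n-j)$ conditions on $A$. (If $k=n-1$, subspaces of $\{q_n=0\}$ are counted separately, and both numbers are $j(k-j)$.) Annihilation of $G$ imposes $jd$ further conditions. So $\{\dim\mathcal W=j\}$ has codimension at least $jd$, which gives (8).

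Suppose $r<d$. We count pairs consisting of $(A,G)$ and a line in $\mathcal W$. Lines in $\mathbb R^k\times\{0\}$ depend on $\ell=k-1$ parameters. The other lines, present only when $k=n-1$, depend on $\ell=k$ parameters.

For a fixed line $\mathbb Rq$, the conditions $qG=0$ and $\operatorname{rank}G^\flat=r$ require $r\le\ell$ and have codimension $d+(\ell-r)(d-r)$. The equation $qAG=0$ imposes $r$ conditions on $A$. Thus the dimension of the set of pairs falls short of that of the $(A,G)$-space by at least
$$d+(\ell-r)(d-r)+r-\ell=d+(\ell-r)(d-r-1)\ge d .$$
The fibres over $\{\dim\mathcal W\ge2\}$ have positive dimension. This proves (8).

Failure of (D2) gives $\dim\mathcal W\ge2$, which (8) covers. If $\dim\mathcal W=1$, then $(A,G)$ determines $p$ up to a factor. Each of the other failures now imposes one non-trivial affine condition on the remaining coordinates:

- For (D1), the condition is $p\cdot X_{v_{d+1}}=0$.
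- For (D3), number the basis so that $X_{v_1}^\flat\ne0$. Then $p\cdot[X_{v_1},X_{v_2}]=0$ is a condition on $DX_{v_2}$.
- For (D4), we have $X^\flat\ne0$, and $b$ equals $-p\cdot D^2f(X,X)$ plus terms not involving $D^2f$. So $b=0$ is a condition on $D^2f$.

In each case the codimension is at least $d+1$.

Finally, if $d=0$, only (D1) can fail. Repeated differentiation gives $pA^iX_{v_1}=0$ for all $i$, where $v_1=v_{d+1}$ is as in (T1). The count of invariant subspaces, with the single column $X_{v_1}$ in place of $G$, gives codimension at least $1$. This completes the proof for (C2).

*Step 4: class (C3).* The set $U$ is a finite union of cells, each a point or the image of an open cube under a smooth semialgebraic embedding [6, §2.9]. Suppose (D0) fails. By measurable selection, on a set of positive measure there are two distinct maximizers
$$u^0=\bar u=c_0(w^0),\qquad u^1=c_1(w^1),$$
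where $c_0,c_1$ parametrize fixed cells of dimensions $d_0,d_1$.

The state and adjoint equations, with control $u^0$, form a system with the $d_0+d_1$ inputs $(w^0,w^1)$. On this set it satisfies the $d_0+d_1+1$ constraints
$$\partial_{w^i}\big(p\cdot f(t,x,c_i(w^i))\big)=0\quad(i=0,1),\qquad p\cdot f(t,x,u^1)=p\cdot f(t,x,u^0),$$
with $p\ne0$ and $u^0\ne u^1$. Lemma 5.2 gives a smooth solution satisfying them to infinite order at some time.

The first $N$ Taylor coefficients of the constraints depend smoothly and semialgebraically on $p(0)$, the first $N$ Taylor coefficients of the inputs, and the jets of $f$ at the two distinct points $(0,x^\flat(0),u^i(0))$.

Perturb $f$ by $h(t,u)q$, where $p(0)\cdot q\ne0$ and $h(t,u^0(t))\equiv0$. This leaves $x$ and $p$ unchanged. The values of $h$ along $u^1(t)$, and its $u$-gradients along both $u^0(t)$ and $u^1(t)$, can be prescribed freely near $t=0$. So the map is again a submersion.

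As in (7), the pairs of jets that can occur lie in a semialgebraic set of codimension at least $N-n$. For large $N$, a residual set of systems avoids it. ∎

In (C1) and (C3), Step 3 is not needed, and the excluded sets of jets have arbitrarily large codimension. We may therefore apply the same transversality theorems with any finite number of parameters adjoined to the independent variables. This proves item (iv) of Section 3.
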